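\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\trans}{^{\mathrm T}}
\DeclarePairedDelimiterX{\inp}[2]{\langle}{\rangle}{#1, #2}

\title{Black-Box Adversarial Defenses Must Lose\\ the Banach--Mazur Distance}
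\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box defense has query access to an accurate classifier and must predict correctly on adversarially perturbed inputs.
Randomized smoothing is the standard example, and against $\ell_\infty$ attacks on $\bR^d$ it loses a factor $\sqrt d$ in the radius of robustness.
We ask whether any other defense can avoid this loss when the inputs follow a simple, known distribution, and we answer the question for every norm.
Let $\Delta$ be the Banach--Mazur distance from the attack norm to the Euclidean norm.
Under Gaussian inputs, every defense with $Q$ adaptive queries and $Q$ bits of advice about the task loses a factor $\Omega(\Delta/\log^2Q)$, whereas denoised smoothing loses at most $4\Delta$.
For $\ell_p$ attacks and polynomial budgets, the optimal loss is therefore $d^{|1/2-1/p|}$ up to logarithmic factors, for all $1\le p\le\infty$.
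Keeping a constant fraction of the $\ell_\infty$ radius requires a budget of $\exp(\Omega(d^{1/4}))$.
The lower bound is unconditional and applies to the true robust risk, whether or not the defense produces a certificate.
\end{abstract}

\section{Introduction}

Accurate classifiers can often be misled by small perturbations of their inputs~\cite{szegedy}, even on tasks whose true labels are stable under much larger perturbations.
Since retraining a large model is expensive, it is natural to repair it from the outside, using a procedure that queries the model at points of its choice and then outputs a label.
We call such a procedure a \emph{black-box defense}.
Examples include randomized smoothing~\cite{lecuyer,cohen}, its combination with a denoiser or a diffusion model~\cite{salman,xiao}, and test-time removal of backdoors~\cite{gkvz,gsvv}.

Randomized smoothing is well suited to Euclidean attacks.
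For $\ell_p$ attacks with $p>2$, Blum et al.~\cite{blum}, Kumar et al.~\cite{kumar} and Yang et al.~\cite{yang} showed that its certified radius is smaller than the noise level by a factor of order $d^{1/2-1/p}$; the last of these works derives the barrier from the cotype of the norm.
Their results concern a fixed noise distribution and certificates computed from class probabilities.
Later work has studied ways around these restrictions, including derivative information~\cite{mohapatra}, input-dependent noise~\cite{sukenik}, and adaptive multi-step smoothing~\cite{lyu}.
Ettedgui et al.~\cite{ettedgui} argue that the barrier comes from the certification method and is not intrinsic to smoothing.

Lower bounds that cover \emph{all} efficient methods are known for specially designed input distributions.
Bubeck, Price and Razenshteyn~\cite{bpr} and Degwekar, Nakkiran and Vaikuntanathan~\cite{dnv} append the label, as a fragile extra coordinate, to a hard classification problem.
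The authors of~\cite{bpr} single out hardness for natural distributions as their most important open question.
Their device is unavailable under Gaussian inputs, where the coordinates are independent and the defender can sample and denoise exactly.
Indeed, recent results for such distributions are positive.
For Euclidean attacks, Lange and Vasilyan~\cite{lv} learn halfspaces robustly with the help of a black-box corrector, and Lange, Marcussen and Vasilyan~\cite{lmv} treat all robust targets under Gaussian inputs.

To our knowledge, these works leave open whether an efficient black-box defense can preserve the radius of an $\ell_\infty$-robust task under Gaussian inputs.
We show that none can, and we determine the unavoidable loss for \emph{every norm}, up to a squared logarithm of the budget.
In contrast to~\cite{blum,kumar,yang}, we allow arbitrary adaptive queries and bound the true robust risk.
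In contrast to~\cite{bpr,dnv}, our input distribution is a Gaussian that the defender knows.
We make three contributions.
\begin{enumerate}
\item
For a norm at Banach--Mazur distance $\Delta$ from the Euclidean norm, and a parameter $k\le\sqrt\Delta$, we construct a target that is robust at radius of order $1/k$ and a classifier that agrees with it outside a set of Gaussian measure $e^{-\Omega(k)}$.
At radius $k/\Delta$, every defense with $e^{ck}$ queries and advice bits is essentially reduced to guessing~(Section~\ref{Sec:lower}).
\item
A short analysis of denoised smoothing gives a loss of at most $4\Delta$ under every log-concave distribution~(Section~\ref{Sec:smoothing}).
Hence the optimal loss with budget $Q$ lies between $\Omega(\Delta/\log^2Q)$ and $4\Delta$~(Theorem~\ref{Thm:loss}).
\item
For $\ell_p$ attacks the hard distribution is the standard Gaussian, and the optimal loss with a polynomial budget is $d^{|1/2-1/p|}$ up to logarithms~(Section~\ref{Sec:loss}).
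This includes the range $p<2$, where the barriers of~\cite{blum,kumar,yang} give no dimension-dependent loss.
\end{enumerate}
Our hard classifier has size polynomial in, and larger than, the budget of the defense.
We therefore answer the question of~\cite{bpr} in the black-box model only, and make no claim about a defender who can store the whole classifier.
All proofs are given in the Appendix.

\noindent{\it Notations.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the attack norm, and $\|\cdot\|_*$ for its dual.
The measure $\gamma$ is $\cN(0,I_d)$, and $[k]=\{1,\ldots,k\}$.
The distance from a real number $t$ to the nearest integer is $\dist(t,\bZ)$.
Logarithms are natural.
Classifiers and algorithms are Borel measurable, and measures are completed where necessary.

\section{Problem Setup}\label{Sec:setup}

A task consists of an input distribution $\mu$ on $\bR^d$ and a target $f:\bR^d\to\{\pm1\}$.
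The robust risk at radius $r$ of a possibly randomized predictor $h$ is
\[
\Risk_r(h)=\bE_{X\sim\mu}\Big[\sup_{\|\delta\|\le r}\bP_h\{h(X+\delta)\ne f(X)\}\Big],
\]
where $\bP_h$ refers to the coins of $h$.
Thus $\Risk_0(h)$ is the ordinary error, and $\Risk_R(f)$ is the probability that the target is not constant within distance $R$ of the input.
The attacker does not see the coins of $h$, which only makes a lower bound stronger.

The defender has oracle access to a classifier $g:\bR^d\to\{\pm1\}$.
A \emph{defense with budget $Q$} is a family $\{D_a:a\in\{0,1\}^Q\}$ of randomized algorithms.
Each of them receives a point of $\bR^d$, makes at most $Q$ adaptive queries to $g$, and returns a label.
The family may depend on $\mu$, the norm and the radii, and its running time is unrestricted.
We evaluate it by
\begin{equation}\label{Eq:defense}
\min_{a\in\{0,1\}^Q}~\Risk_r(D_a^g).
\end{equation}
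The \emph{advice} $a$ is thus chosen with full knowledge of $f$ and $g$.
It can hold, for instance, the true labels of $Q$ training points or the weights of an auxiliary model.
Given that $\Risk_R(f)$ and $\Risk_0(g)$ are small, we seek the largest $r$ at which \eqref{Eq:defense} can be kept small.

A lower bound has to overcome three obstacles:
(i) the Euclidean norm admits a good defense, so the construction must extract a non-Euclidean feature from an arbitrary norm;
(ii) an adaptive defender can search for the boundary of the region where $g$ is wrong, and then step out of that region;
(iii) the advice may depend on every secret of the construction.
We address the first below and the other two in Section~\ref{Sec:lower}.

\subsection{Geometry of the Attack Norm}

The Banach--Mazur distance $\Delta$ from $\|\cdot\|$ to the Euclidean norm is the least $t\ge1$ for which some invertible matrix $A$ satisfies $|Ax|/t\le\|x\|\le|Ax|$ for all $x$.
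A linear change of variables preserves the classes of Gaussian and of log-concave distributions, so we may take $A=I_d$.

\begin{assumption}[Normalized Position]\label{Assumption:position}
For all $x\in\bR^d$, it holds that $|x|/\Delta\le\|x\|\le|x|$.
\end{assumption}

A norm that is invariant under signed permutations of the coordinates only needs to be rescaled.
To see this, average the optimal form $|Ax|^2$ over these symmetries; the result is a multiple of $|x|^2$ and satisfies the same inequalities.
In particular, $\Delta=d^{|1/2-1/p|}$ for $\ell_p$.
Assumption~\ref{Assumption:position} holds for $\|x\|_p$ when $p\ge2$, and for $\|x\|_p/\Delta$ when $p\le2$.

The next result goes back to Ader~\cite{ader}; see~\cite{gk} for a modern treatment.
We include its short proof in the Appendix.

\begin{proposition}[Ader's Decomposition]\label{Pro:ader}
Under Assumption~\ref{Assumption:position}, there are finitely supported random vectors $v$ and $s$ such that
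\[
|v|=|s|=1,\qquad \|v\|_*=1,\qquad \|s\|=1/\Delta,\qquad \bE[vv\trans]=\bE[ss\trans].
\]
\end{proposition}

The feature $\inp{v}{x}$ is expensive for the attacker to change, the direction $s$ is cheap to move along, and second moments do not distinguish the two.
For $\ell_\infty$, one can take $v$ to be a uniformly random coordinate vector and $s$ to be uniform on $\{\pm1\}^d/\sqrt d$.

\subsection{Preliminaries on Denoised Smoothing}\label{Sec:smoothing}

Our benchmark is denoised smoothing~\cite{salman}, with posterior sampling as the denoiser~\cite{xiao}.
On input $x$, it draws $U\sim\cN(x,R^2I_d)$ and then draws $\widetilde X$ from
\begin{equation}\label{Eq:posterior}
\pi_U(\mathrm dy)\propto e^{-|y-U|^2/(2R^2)}\mu(\mathrm dy).
\end{equation}
It returns the majority of $g(\widetilde X)$ over $Q$ independent repetitions and uses no advice.
When $\mu$ is Gaussian, $\pi_U$ is an explicit Gaussian.

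\begin{proposition}[Guarantee for Smoothing]\label{Pro:upper}
Suppose that Assumption~\ref{Assumption:position} holds and $\mu$ has a log-concave density.
For all $f$, $g$ and $R>0$, this defense $D$ satisfies
\[
\Risk_{R/(4\Delta)}(D^g)\le10\,\Risk_R(f)+4\,\Risk_0(g)+e^{-Q/25}.
\]
\end{proposition}

The proof uses standard tools, and the step from noise stability to robustness is the one used in~\cite{cohen,lv}.
The factor $\Delta$ arises because the defense replaces the attack ball by a Euclidean ball containing it.
Our main result shows that this replacement is nearly optimal.

\section{A Lower Bound for Every Norm}\label{Sec:lower}

\begin{theorem}[Limit of Black-Box Defenses]\label{Thm:lower}
There are universal constants $c>0$ and $k_0$ with the following property.
Suppose that Assumption~\ref{Assumption:position} holds, $\mu=\gamma$, and $k$ is an integer with $k_0\le k\le\sqrt\Delta$.
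Then there is a random pair $(f,g)$ such that:
\begin{enumerate}
\item[(a)] $\bE[\Risk_R(f)]\le16kR$ for every $R>0$;
\item[(b)] $\bE[\Risk_0(g)]\le e^{-ck}$;
\item[(c)] for every defense with budget $Q\le e^{ck}$, with probability at least $1-2^{-k}$,
\[
\min_{a\in\{0,1\}^Q}~\Risk_{k/\Delta}(D_a^g)\ge\frac12-e^{-ck}.
\]
\end{enumerate}
\end{theorem}

The dimension enters only through $\Delta$, and the attack behind (c) does not depend on the defense.
We have not optimized the constants.

\subsection{Cells and Triggers}\label{Sec:construction}

The target will be a long decision list of small, robust cells.
The classifier $g$ uses the same list, except that each cell has its own secret trigger that switches it off.
Removing an unknown trigger requires a large change of the input, and a large change leaves the unknown cell.
The defender therefore never observes the cell that determines the label.

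Several ingredients have precedents.
Assigning a point to the first random cell that contains it is common in locality-sensitive hashing~\cite{ai}.
Each trigger is a variant of a spread-spectrum watermark~\cite{cox}.
A single shared watermark can be learned and removed by querying its detector~\cite{coxlinnartz}, which is obstacle~(ii).
Keys that depend on the content appear in watermarking~\cite{fridrich} and in empirical backdoor attacks~\cite{nguyen}.
Our contribution is to pair cells with triggers through Proposition~\ref{Pro:ader}, so that each provably conceals the other.

Throughout this section, $128\le k\le\sqrt\Delta$ and $\beta=1/48$.
With $v,s$ from Proposition~\ref{Pro:ader}, define two seminorms and a typical set by
\begin{equation}\label{Eq:seminorms}
N_2(z)^2=\bE\inp{v}{z}^2=\bE\inp{s}{z}^2,\qquad
N_4(z)^4=\bE\inp{v}{z}^4,\qquad
\cT=\{y:N_4(y)\le2\}.
\end{equation}
Call unit vectors $u_1,\ldots,u_k$ \emph{separated} if $\sum_{j\ne i}|\inp{u_i}{u_j}|\le1/2$ for all $i\in[k]$.
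A random \emph{term} $\tau$ has four independent parts.
\begin{itemize}
\item
\emph{Cell.}
Draw i.i.d.\ copies $v_1,\ldots,v_k$ of $v$, conditioned on being separated.
Independently draw $\omega_i$ uniformly from $[1,2]$ and $\theta_i$ uniformly from $[0,1)$, and set
\[
\cC_\tau=\big\{y:~(\omega_i\inp{v_i}{y}+\theta_i)\bmod1\in[0,\tfrac12)\ \text{ for all }i\in[k]\big\}.
\]
\item
\emph{Trigger.}
Draw i.i.d.\ copies $s_1,\ldots,s_k$ of $s$, conditioned on being separated, and set
\[
\delta_\tau=\beta\sum_{i\in[k]}s_i,\qquad
w_\tau(y)=\frac1k\sum_{i\in[k]}\sin\inp{s_i}{y},\qquad
\cW_\tau=\{y:w_\tau(y)>\beta/8\}.
\]
\item
\emph{Label.} Draw $b_\tau$ uniformly from $\{\pm1\}$.
\item
\emph{Rank.} Draw a number uniformly from $[0,k]$. Terms are ordered by increasing rank.
\end{itemize}
We say that $\tau$ \emph{contains} $y$ if $y\in\cC_\tau$, and that $\tau$ is \emph{visible} at $y$ if $y\in(\cT\cap\cC_\tau)\setminus\cW_\tau$.
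For a finite set $\Pi$ of terms with distinct ranks, define
\begin{align*}
f_\Pi(y)&=\text{the label of the first term of $\Pi$ that contains $y$},\\
g_\Pi(y)&=\text{the label of the first term of $\Pi$ that is visible at $y$},
\end{align*}
with value $+1$ when there is no such term.
The attack is $A_\Pi(x)=x+\delta_\tau$, where $\tau$ is the first term containing $x$, and $A_\Pi(x)=x$ if there is none.
It is admissible at radius $k/\Delta$ because
\begin{equation}\label{Eq:attack}
\|\delta_\tau\|\le\beta k/\Delta.
\end{equation}

A \emph{Poisson list} consists of a $\mathrm{Poisson}(k2^k)$ number of independent random terms.
The pair in Theorem~\ref{Thm:lower} is $(f_\Pi,g_\Pi)$ for a Poisson list $\Pi$.
Because the phases $\theta_i$ are uniform, a random term contains any fixed point with probability exactly $2^{-k}$.
The number of terms of $\Pi$ containing that point is therefore $\mathrm{Poisson}(k)$.

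\subsection{Adaptive Queries and Advice}

The central estimate says that no rule can turn a triggered input into a point at which the triggered term is visible.

\begin{proposition}[Concealment of a Term]\label{Pro:hide}
There is a universal constant $c_0\in(0,1/5)$ such that the following holds.
Let $X\sim\gamma$, and let $\tau$ be an independent random term.
For every measurable map $q:\bR^d\to\bR^d$,
\[
\bP\big\{\tau\text{ is visible at }q(X+\delta_\tau)~\big|~X\in\cC_\tau\big\}\le6e^{-c_0k}.
\]
\end{proposition}

The proof distinguishes two cases.
A query close to the input in $N_2$ keeps the trigger, by the expression for $N_2$ in terms of $s$.
A query in $\cT$ that is far from the input leaves the cell, by the expression for $N_2$ in terms of $v$.

It follows that deleting the decisive term from the list rarely changes what the defender sees.
We state this in a form that allows part of the list to be known already.

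\begin{proposition}[One Round of Attack]\label{Pro:round}
Let $n\ge1$.
Fix a set $\cY$ of at most $n$ points and a set $\Pi_0$ of at most $n$ terms with distinct ranks.
Let $\Pi'$ be a Poisson list, let $X\sim\gamma$ be independent of it, and put
\[
\Pi=\Pi_0\cup\{\tau\in\Pi':~\cC_\tau\cap\cY=\emptyset\}.
\]
Every randomized algorithm $D$ with at most $n$ queries satisfies
\[
\bP\big\{D^{g_\Pi}(A_\Pi(X))=f_\Pi(X)\big\}\le\frac12+9nk\,e^{-c_0k}.
\]
\end{proposition}

With $\cY=\Pi_0=\emptyset$, this already defeats defenses without advice.
For obstacle~(iii), we use the multi-instance method from cryptography (see, e.g.,~\cite{cglq}).
Playing many rounds against one list bounds a high moment of the success probability, and this permits a union bound over all advice strings.

\begin{remark}[Richer Oracles]
Theorem~\ref{Thm:lower} remains true if a query at $y$ returns the full description of every term visible at $y$.
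The proofs use only that the answer is determined by $y$ and these terms.
\end{remark}

\section{The Optimal Loss of Radius}\label{Sec:loss}

We now combine the two bounds.
Let $\Lambda(Q)$ be the infimum of all $L\ge1$ with the following property: for every non-degenerate Gaussian $\mu$ and every $R>0$, there is a defense with budget $Q$ such that, for all $f$ and $g$,
\[
\Risk_R(f)\le\frac1{100}\quad\text{and}\quad\Risk_0(g)\le\frac1{100}
\quad\Longrightarrow\quad
\min_a~\Risk_{R/L}(D_a^g)\le\frac14.
\]

\begin{theorem}[Characterization of the Loss]\label{Thm:loss}
There is a universal constant $c'>0$ such that, for every norm on $\bR^d$ and every $Q\ge60$,
\[
\frac{c'\Delta}{\log^2Q}\le\Lambda(Q)\le4\Delta.
\]
The same bounds hold if $\mu$ ranges over all log-concave densities.
Under Assumption~\ref{Assumption:position}, the lower bound already holds for $\mu=\gamma$.
\end{theorem}

In particular, a family of norms admits defenses with bounded budget and bounded loss if and only if its distances $\Delta$ are bounded.
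We spell out two regimes.

\noindent{\bf Case 1: polynomial budget.}
For $60\le Q\le d^{O(1)}$ and $\ell_p$ attacks, the optimal loss equals $d^{|1/2-1/p|}$ up to a factor $O(\log^2d)$.
For $\ell_\infty$, there are targets with small robust risk at radius of order $1/\log d$, for which the defense fails at radius of order $(\log d)/\sqrt d$.
For $\ell_1$, the corresponding radii are $\sqrt d/\log d$ and $\log d$.
Here $k=O(\log d)$, so the hard classifier has polynomially many terms in expectation.
A sound certificate cannot exceed the true robustness of the defended predictor.
The conclusion therefore covers higher-order, input-dependent and adaptive smoothing, as well as diffusion purification with the exact score, whenever their predictions are made within the budget.

\noindent{\bf Case 2: constant loss.}
If $\Lambda(Q)\le L$, then $Q\ge\exp(\sqrt{c'\Delta/L})$.
For $\ell_\infty$ and $\ell_1$ attacks, keeping a constant fraction of the radius thus requires a budget of $\exp(\Omega(d^{1/4}))$.
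For $\ell_2$ attacks, $60$ queries suffice.

\section{Concluding Remarks}

We have shown that the cost of repairing a classifier from the outside is governed by the distance from the attack norm to the Euclidean norm.
Three questions remain.
First, the exact dependence of $\Lambda(Q)$ on $\log Q$ is unknown.
Second, for a fixed Gaussian our hard targets are robust at radius of order $1/\log Q$, and the optimal loss at much smaller radii may be different.
Finally, it is open whether the separation persists under Gaussian inputs when the defender may run in time polynomial in the size of the classifier.

\appendices
\section{Proofs of Technical Results}

We use the following standard facts.
\begin{enumerate}
\item[(F1)]
If $F$ is $L$-Lipschitz for $|\cdot|$ and $X\sim\gamma$, then $\bP\{F(X)\ge\bE F(X)+t\}\le e^{-t^2/(2L^2)}$ for $t>0$~\cite{blm}.
\item[(F2)]
The total variation distance between $\cN(x,\sigma^2I)$ and $\cN(x',\sigma^2I)$ is at most $|x-x'|/(\sigma\sqrt{2\pi})$.
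\item[(F3)]
If $\pi$ has density proportional to $e^{-|y-u|^2/(2\sigma^2)}$ times a log-concave function, then $\Var_\pi(\psi)\le\sigma^2\bE_\pi|\nabla\psi|^2$ for every Lipschitz $\psi$~\cite{bl}.
\item[(F4)]
A Poisson list $\Pi$ is a Poisson process on the space of terms, so its restrictions to disjoint sets are independent.
For measurable $F\ge0$, the Mecke formula~\cite{lp} reads
\[
\bE\sum_{\tau\in\Pi}F(\tau,\Pi\setminus\{\tau\})=k2^k\,\bE[F(\tau,\Pi)],
\]
where $\tau$ on the right is a random term independent of $\Pi$.
\end{enumerate}

\begin{IEEEproof}[Proof of Proposition~\ref{Pro:ader}]
Let $V$ and $S$ be the sets of Euclidean unit vectors with $\|u\|=1$ and $\|u\|=1/\Delta$, respectively.
They are compact, and both are non-empty by the minimality of $\Delta$.
For $u\in V$, choose $\phi$ with $\|\phi\|_*=1$ and $\inp{\phi}{u}=1$.
Since $\|\cdot\|\le|\cdot|$, we have $|\phi|\le1$, which forces $\phi=u$.
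Hence $\|u\|_*=1$ on $V$.

It remains to show that the convex hulls of $\{uu\trans:u\in V\}$ and $\{uu\trans:u\in S\}$ intersect.
Suppose they do not.
These compact convex sets are then strictly separated by a symmetric matrix $H$.
After subtracting a multiple of the identity, we have $u\trans Hu>0$ on $V$ and $u\trans Hu<0$ on $S$.
For small $t>0$, consider the Euclidean norm given by $|x|_t^2=|x|^2+t\,x\trans Hx$.

On the open neighborhood of $V$ in the unit sphere where $u\trans Hu>0$, we have $\|u\|\le1<|u|_t$.
On the rest of the sphere, $\|u\|$ is bounded away from $1$.
Thus $\|u\|<|u|_t$ on the whole sphere when $t$ is small.
The same argument with $S$ gives $|u|_t<\Delta\|u\|$.
By compactness, these strict inequalities contradict the minimality of $\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Pro:upper}]
Let $S_\pm$ be the set of $x$ such that $f=\pm1$ throughout $\{y:\|y-x\|\le R\}$.
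Let $G$ be the complement of $S_+\cup S_-$, so that $\mu(G)=\Risk_R(f)$.
The attack ball of radius $R$ contains the Euclidean ball of radius $R$.
Hence the Euclidean distance between $S_+$ and $S_-$ is at least $2R$.
The function $\psi(x)=\min\{2R,\inf_{y\in S_+}|x-y|\}$ is $1$-Lipschitz, equals $0$ on $S_+$, and equals $2R$ on $S_-$.
Its gradient vanishes almost everywhere on these two level sets, so $|\nabla\psi|\le\bI_G$ almost everywhere.

Run one repetition of the defense on a clean input $X\sim\mu$.
Given $U$, the points $X$ and $\widetilde X$ are independent with law \eqref{Eq:posterior}.
In particular $\widetilde X\sim\mu$, and (F3) gives
\[
\bE\big[(\psi(X)-\psi(\widetilde X))^2\big]=2\,\bE\big[\Var_{\pi_U}(\psi)\big]\le2R^2\mu(G).
\]
So the probability that one of $X,\widetilde X$ lies in $S_+$ and the other in $S_-$ is at most $\mu(G)/2$.
Adding the events $X\in G$, $\widetilde X\in G$ and $g(\widetilde X)\ne f(\widetilde X)$, we obtain
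\[
\bP\{g(\widetilde X)\ne f(X)\}\le\tfrac52\,\mu(G)+\Risk_0(g).
\]
By Markov's inequality, outside a set of inputs $x$ of measure at most $10\mu(G)+4\,\Risk_0(g)$, a single vote differs from $f(x)$ with probability at most $1/4$.
A perturbation with $\|\delta\|\le R/(4\Delta)$ has $|\delta|\le R/4$, so by (F2) it raises this probability by less than $0.1$.
By Hoeffding's inequality, at least half of the votes are then wrong with probability at most $e^{-2(0.15)^2Q}\le e^{-Q/25}$.
\end{IEEEproof}

The next lemma collects the basic properties of the construction in Section~\ref{Sec:construction}.

\begin{lemma}\label{Lemma:basic}
Let $128\le k\le\sqrt\Delta$ and $X\sim\gamma$.
\begin{enumerate}
\item[(i)] With probability at least $1/2$, $k$ i.i.d.\ copies of $v$ are separated, and likewise for $s$.
The Gram matrix of separated vectors has all eigenvalues in $[1/2,3/2]$.
\item[(ii)] $\bP\{X\notin\cT\}\le e^{-k/5}$.
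\item[(iii)] Every term satisfies $\gamma(\cC_\tau)\le(2/3)^k$.
\item[(iv)] Every term satisfies $\gamma(\cW_\tau)\le e^{-\beta^2k/192}$ and $\bP\{w_\tau(X+\delta_\tau)<\beta/4\}\le e^{-\beta^2k/1875}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $M=\bE[vv\trans]=\bE[ss\trans]$.
Taking $v$ and $s$ independent and using $|\inp{v}{s}|\le\|v\|_*\|s\|$, we get
\begin{equation}\label{Eq:trace}
\tr(M^2)=\bE\inp{v}{s}^2\le\Delta^{-2}.
\end{equation}

(i) For i.i.d.\ copies $u_1,\ldots,u_k$ of either vector, $\bE\inp{u_i}{u_j}^2=\tr(M^2)$ when $i\ne j$.
Hence $\bE(\sum_{j\ne i}|\inp{u_i}{u_j}|)^2\le k^2/\Delta^2$.
By Markov's inequality and a union bound over $i$, separation fails with probability at most $4k^3/\Delta^2\le4/k\le1/2$.
The eigenvalue bound is Gershgorin's theorem.

(ii) By \eqref{Eq:trace}, the largest eigenvalue of $M$ is at most $1/\Delta$.
Thus $N_4(z)^4\le|z|^2z\trans Mz\le|z|^4/\Delta$, and the seminorm $N_4$ is $\Delta^{-1/4}$-Lipschitz.
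Moreover, $\bE N_4(X)\le3^{1/4}<4/3$.
By (F1), $\bP\{N_4(X)>2\}\le e^{-2\sqrt\Delta/9}\le e^{-k/5}$.

(iii) By (i), given $\inp{v_j}{X}$ for $j<i$, the variable $\omega_i\inp{v_i}{X}+\theta_i$ is Gaussian with variance at least $1/2$.
Let $p$ be the conditional probability that it lies in $\bZ+[0,1/2)$.
Shifting the variable by $1/2$ changes this probability to $1-p$.
By (F2), $2p-1\le1/(2\sqrt\pi)<1/3$, so $p\le2/3$.
Multiplying over $i$ proves the claim.

(iv) By (i), $w_\tau$ is Lipschitz with constant $\sqrt{3/(2k)}$.
By (F1), a deviation of size $t$ from its Gaussian mean, in either given direction, has probability at most $e^{-kt^2/3}$.
Since $w_\tau$ is odd, $\bE w_\tau(X)=0$, and $t=\beta/8$ gives the first bound.
Separation implies $\inp{s_i}{\delta_\tau}\in[\beta/2,3\beta/2]$, so
\[
\bE\,w_\tau(X+\delta_\tau)=\frac{e^{-1/2}}{k}\sum_{i\in[k]}\sin\inp{s_i}{\delta_\tau}\ge e^{-1/2}\sin(\beta/2)\ge0.29\,\beta.
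\]
Taking $t=\beta/25$ gives the second bound.
\end{IEEEproof}

By part (i), conditioning on separation increases the expectation of a non-negative function by at most a factor $2$.
We use this twice in the next proof.

\begin{IEEEproof}[Proof of Proposition~\ref{Pro:hide}]
We drop the subscript $\tau$, and set
\[
X'=X+\delta,\qquad Y=q(X'),\qquad \eta=\beta/64,\qquad c_0=2^{-16}\eta^4.
\]
Two half-circles in $\bR/\bZ$ that are offset by $t$ overlap in length $1/2-\dist(t,\bZ)$.
Averaging over the phases therefore gives, for fixed $x$ and $y$,
\[
2^k\,\bP\{x\in\cC,~y\in\cC\}=\kappa(y-x),\qquad
\kappa(z):=\bE\prod_{i\in[k]}\big(1-2\,\dist(\omega_i\inp{v_i}{z},\bZ)\big)\in[0,1].
\]
The cell is independent of $X$ and of the trigger, and $\bP\{X\in\cC\}=2^{-k}$.
Hence the probability to be bounded equals
\begin{equation}\label{Eq:target}
\bE\big[\kappa(Y-X)\,\bI\{Y\in\cT\setminus\cW\}\big],
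\end{equation}
where $X\sim\gamma$ and the trigger are independent and no longer conditioned on the cell.

By \eqref{Eq:attack} and $\|v\|_*=1$, we have $N_2(\delta)\le\|\delta\|\le\beta/k\le\eta/2$.
So if $X,Y\in\cT$ and $N_2(Y-X')>\eta$, then $z=Y-X$ belongs to
\[
\mathcal Z=\{z:~N_2(z)\ge\eta/2,~N_4(z)\le4\}.
\]
Consequently, \eqref{Eq:target} is at most
\begin{equation}\label{Eq:split}
\bP\{X\notin\cT\}+\sup_{z\in\mathcal Z}\kappa(z)+\bP\{N_2(Y-X')\le\eta,~Y\notin\cW\}.
\end{equation}
We bound the last two terms in turn.

\emph{Far queries leave the cell.}
For $\omega$ uniform on $[1,2]$ and any real $t$,
\begin{equation}\label{Eq:saw}
\bE\,\dist(\omega t,\bZ)\ge\tfrac18\min\{|t|,1\}.
\end{equation}
Indeed, $\omega t$ is uniform on an interval of length $|t|$.
If $|t|\le1$, the integral of $\dist(\cdot,\bZ)$ over that interval is at least $t^2/4$.
If $|t|>1$, the interval contains $\lfloor|t|\rfloor\ge|t|/2$ disjoint unit intervals, each contributing $1/4$.

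Next, for $B\ge1$ and real $t$, we have $t^2\le B\min\{|t|,1\}+t^4/B$, as one checks separately for $t^2\le B$ and $t^2>B$.
Apply this with $t=\inp{v}{z}$, $z\in\mathcal Z$ and $B=2^{11}/\eta^2$.
Taking expectations gives
\[
\frac{\eta^2}{4}\le B\,\bE\min\{|\inp{v}{z}|,1\}+\frac{\eta^2}{8},
\]
so $\bE\min\{|\inp{v}{z}|,1\}\ge2^{-14}\eta^4$.
Removing the conditioning on $v_1,\ldots,v_k$ and using \eqref{Eq:saw}, we obtain
\begin{equation}\label{Eq:far}
\kappa(z)\le2\Big(1-\tfrac14\,\bE\min\{|\inp{v}{z}|,1\}\Big)^k\le2e^{-c_0k},\qquad z\in\mathcal Z.
\end{equation}

\emph{Near queries keep the trigger.}
Put $a_i=\min\{2,|\inp{s_i}{Y-X'}|\}$, so that $w(Y)\ge w(X')-\frac1k\sum_ia_i$.
Define the event
\[
\mathcal B=\Big\{N_2(Y-X')\le\eta,~~\sum_{i\in[k]}a_i\ge\frac{\beta k}{8}\Big\}.
\]
The last term of \eqref{Eq:split} is at most $\bP\{w(X')<\beta/4\}+\bP(\mathcal B)$.

The event $\mathcal B$ is determined by $(X',s_1,\ldots,s_k)$.
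Let $\bP_0$ be the law under which the trigger has its usual distribution but $X'\sim\gamma$ is independent of it.
Under $\bP_0$, conditioning on $X'$ fixes $z=Y-X'$ and does not affect the trigger.
If $N_2(z)\le\eta$, then $\bE|\inp{s}{z}|\le\eta$ by \eqref{Eq:seminorms}.
Also $e^a\le1+4a$ for $a\in[0,2]$.
Removing the conditioning on $s_1,\ldots,s_k$ and applying the exponential Markov inequality yields
\[
\bP_0(\mathcal B)\le2(1+4\eta)^ke^{-\beta k/8}\le2e^{-\beta k/16}.
\]
The density of the true law with respect to $\bP_0$ is $\exp(\inp{\delta}{X'}-|\delta|^2/2)$.
Its second moment under $\bP_0$ is $\bE e^{|\delta|^2}$, and Lemma~\ref{Lemma:basic}(i) gives $|\delta|^2\le3\beta^2k/2=\beta k/32$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq:near}
\bP(\mathcal B)\le\big(e^{\beta k/32}\cdot2e^{-\beta k/16}\big)^{1/2}=\sqrt2\,e^{-\beta k/64}.
\end{equation}

Substituting \eqref{Eq:far}, \eqref{Eq:near} and Lemma~\ref{Lemma:basic}(ii),(iv) into \eqref{Eq:split} gives the bound
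\[
e^{-k/5}+2e^{-c_0k}+e^{-\beta^2k/1875}+\sqrt2\,e^{-\beta k/64}\le6e^{-c_0k}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Pro:round}]
Let $\tau^*$ be the first term of $\Pi'$ that contains $X$, if there is one.
Consider three events:
\begin{itemize}
\item
$E_1$: there is no such term. Its probability is $e^{-k}$.
\item
$E_2$: some term of $\Pi_0$ contains $X$. By Lemma~\ref{Lemma:basic}(iii), its probability is at most $n(2/3)^k$.
\item
$E_3$: some term of $\Pi'$ contains both $X$ and a point of $\cY$. By (F4) and Lemma~\ref{Lemma:basic}(iii),
\[
\bP(E_3)\le\sum_{y\in\cY}k2^k\,\bE\big[\bI\{y\in\cC_\tau\}\,\gamma(\cC_\tau)\big]\le nk(2/3)^k.
\]
\end{itemize}
Outside these events, $\tau^*$ belongs to $\Pi$ and is the first term of $\Pi$ containing $X$.
Then $f_\Pi(X)=b_{\tau^*}$ and $A_\Pi(X)=X+\delta_{\tau^*}$.

For a list $\Xi$, write $g[\Xi]$ for the classifier defined by the terms $\Pi_0\cup\{\tau\in\Xi:\cC_\tau\cap\cY=\emptyset\}$.
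When $\tau^*$ exists, define the \emph{reduced run} to be the execution of $D$, with the same coins, on the input $X+\delta_{\tau^*}$ and with the oracle $g[\Pi'\setminus\{\tau^*\}]$.
The choice of $\tau^*$ does not depend on any label, and the reduced run does not use $b_{\tau^*}$.
Given that $\tau^*$ exists, the reduced run therefore outputs $b_{\tau^*}$ with probability exactly $1/2$.

Let $E_4$ be the event that $\tau^*$ exists and is visible at some query of the reduced run.
Deleting a term changes the oracle only at points where that term is visible.
So outside $E_1\cup\cdots\cup E_4$, the actual and reduced runs coincide, by induction on the queries.
It follows that the success probability is at most $1/2+\sum_{j=1}^4\bP(E_j)$.

To bound $\bP(E_4)$, we sum over all terms of $\Pi'$ that contain $X$, not only the first one, and apply (F4).
With $\tau$ a random term independent of $X$, $\Pi'$ and the coins, this gives
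\[
\bP(E_4)\le k2^k\,\bP\big\{X\in\cC_\tau,\text{ and $\tau$ is visible at a query of }D^{g[\Pi']}(X+\delta_\tau)\big\}.
\]
In this expression the oracle is independent of $(X,\tau)$.
Once $\Pi'$ and the coins are fixed, the $j$th query has the form $q_j(X+\delta_\tau)$ for a fixed measurable map $q_j$, even though $D$ is adaptive.
(If fewer than $j$ queries are made, set $q_j=0$.)
Proposition~\ref{Pro:hide} and a union bound over $j\in[n]$ yield $\bP(E_4)\le6nk\,e^{-c_0k}$.
Each of the other three probabilities is at most $nk\,e^{-c_0k}$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:lower}]
Take $c=c_0/7$, and let $k_0\ge128$ be a sufficiently large universal constant.
Let $\Pi$ be a Poisson list and $(f,g)=(f_\Pi,g_\Pi)$.

(a) The claim is trivial for $R\ge1/8$, so assume $R<1/8$ and fix $x$.
A perturbation of norm at most $R$ changes each $\omega_i\inp{v_i}{x}+\theta_i$ by at most $2R$.
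Call a term \emph{outer} if all $k$ of these values lie in $[-2R,1/2+2R]$ modulo $1$, and \emph{inner} if they all lie in $[2R,1/2-2R)$ modulo $1$.
The cell of an inner term contains the attack ball around $x$, while the cell of a term that is not outer misses it.
Hence $f$ is constant on the ball if there is no outer term, or if the first outer term is inner.
The phases are uniform and independent of the rank, so the first outer term, when it exists, is inner with probability
\[
\left(\frac{1/2-4R}{1/2+4R}\right)^k\ge1-\frac{8kR}{1/2+4R}\ge1-16kR.
\]
Averaging over $x\sim\gamma$ proves (a).

(b) If $g(x)\ne f(x)$, then either $x\notin\cT$, or the first term $\tau$ containing $x$ satisfies $x\in\cW_\tau$.
Triggers are independent of cells and ranks.
By Lemma~\ref{Lemma:basic}(ii),(iv),
\[
\bE[\Risk_0(g)]\le e^{-k/5}+e^{-\beta^2k/192}\le e^{-ck}.
\]

(c) For each advice string $a$, define
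\[
p_a(\Pi)=\bP\big\{D_a^{g}(A_\Pi(X))=f(X)~\big|~\Pi\big\}.
\]
By \eqref{Eq:attack}, $\Risk_{k/\Delta}(D_a^g)\ge1-p_a(\Pi)$.
Set
\[
t=(Q+1+k)\lceil e^{2ck}\rceil,\qquad m=t(Q+1),\qquad n=3km,\qquad \xi=9nk\,e^{-c_0k}.
\]
For large $k$ we have $n\le36k\,e^{4ck}$, and hence $\xi\le324k^2e^{-3ck}\le e^{-2ck}$.

Fix $a$, and play $t$ rounds against the same list $\Pi$, with an independent input and independent coins in each round.
The probability that $D_a$ is correct in all rounds equals $\bE[p_a(\Pi)^t]$.
We reveal $\Pi$ gradually.
To \emph{probe} a point means to reveal all terms that contain it.
In each round we probe the clean input and then each query.
The revealed terms determine the attack, the oracle answers and the true label.
There are at most $m$ probes in total.

Each probed point is determined by the terms already revealed and by randomness independent of $\Pi$.
By (F4) and induction on the probes, the following therefore holds at every stage.
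Given the history, with probed points $\cY$ and revealed terms $\Pi_0$, the unrevealed terms are distributed as a fresh Poisson list restricted to $\{\tau:\cC_\tau\cap\cY=\emptyset\}$.
In particular, each probe reveals a conditionally Poisson number of new terms, with mean at most $k$.
The total number $N$ of revealed terms thus satisfies $\bE[2^N]\le e^{km}$, and
\[
\bP\{N>n\}\le(e/8)^{km}\le2^{-t}.
\]

Let $G_j$ be the event that the first $j$ rounds are answered correctly and reveal at most $n$ terms.
Given any history in $G_{j-1}$, round $j$ is exactly the experiment of Proposition~\ref{Pro:round}.
So $\bP(G_j)\le(1/2+\xi)\,\bP(G_{j-1})$, and
\[
\bE[p_a(\Pi)^t]\le\bP(G_t)+\bP\{N>n\}\le2\big(\tfrac12+\xi\big)^t.
\]
By Markov's inequality,
\[
\bP\Big\{p_a(\Pi)>2^{(Q+1+k)/t}\big(\tfrac12+\xi\big)\Big\}\le2^{-Q-k}.
\]
Take a union bound over the $2^Q$ advice strings, and use $2^u\le1+u$ for $u\in[0,1]$.
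With probability at least $1-2^{-k}$,
\[
\max_a\,p_a(\Pi)\le\big(1+e^{-2ck}\big)\big(\tfrac12+e^{-2ck}\big)\le\tfrac12+e^{-ck},
\]
which proves (c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:loss}]
After a linear change of variables, Assumption~\ref{Assumption:position} holds.
For every log-concave density and $Q\ge60$, Proposition~\ref{Pro:upper} bounds the risk at radius $R/(4\Delta)$ by $0.14+e^{-2.4}<1/4$.
This is the upper bound.

For the lower bound, let $k=\lceil C\log Q\rceil$, where the universal constant $C$ is large enough that
\[
k\ge k_0,\qquad Q\le e^{ck},\qquad 100e^{-ck}+2^{-k}\le\tfrac12.
\]
If $k>\sqrt\Delta$, then $\Lambda(Q)\ge1>\Delta/k^2$.
Otherwise, take $\mu=\gamma$ and $R=1/(6400k)$, and fix any defense with budget $Q$.
By Theorem~\ref{Thm:lower} and Markov's inequality, the three statements
\[
\Risk_R(f)\le\frac1{100},\qquad
\Risk_0(g)\le\frac1{100},\qquad
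\min_a~\Risk_{k/\Delta}(D_a^g)>\frac14
\]
fail with probabilities at most $1/4$, $100e^{-ck}$ and $2^{-k}$, respectively.
Hence some pair $(f,g)$ satisfies all three.
Since the risk is non-decreasing in the radius, every admissible $L$ must satisfy $R/L<k/\Delta$.
In both cases $\Lambda(Q)\ge\Delta/(6400k^2)$, as claimed.
\end{IEEEproof}

\end{document}
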